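# Circulant Infinitely Divisible Series: Exact Restricted Isometry Constants and Their Applications

Claude

*Autonomous unpublished manuscript*

**Abstract.** A subsampled random convolution is a matrix series $\sum_f\xi_fA_f$ of size $m\times n$ that can be applied to a vector in $O(n\log n)$ operations. This paper determines its compressed sensing performance, including the leading constants. We assume that the rows are sampled at random, that $m\le n^{1-\varepsilon}$, and that the frequency coefficients $\xi_f$ are independent copies of a variable with finite moments. This covers every infinitely divisible law with an exponential moment, and in particular the partial circulant matrix with a Gaussian generator. We prove that the restricted isometry property of order $s$ with parameter $\delta$ has a sharp threshold at $m=2s\log(n/s)/(\delta-\log(1+\delta))$. We also prove that $\ell_1$-minimization has a sharp threshold at $m=2s\log(n/s)$ for one $s$-sparse vector, and at $m=2\mathrm e\,s\log(n/s)$ for all of them. The last two constants are those found by Donoho and Tanner for matrices with independent Gaussian entries. All three sufficient conditions follow from one log-determinant inequality for Gram matrices of sparse vectors.

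**Index Terms:** Random matrix, infinitely divisible distribution, circulant matrix, restricted isometry property, phase transition, compressed sensing.

## I. Introduction

Many structured random matrices are series $\sum_f\xi_fA_f$ with independent scalar coefficients [2]. Zhang, Gao, Hsieh, Hang and Tao [1] studied such series with infinitely divisible (i.d.) coefficients. Motivated by circulant and Toeplitz matrices, they proposed these series as measurement matrices for compressed sensing. Their sufficient condition for the restricted isometry property (RIP) involves a normalization that is exponential in the number of summands, and it gives no measurement count for a concrete ensemble. It is natural to ask how many measurements are lost when such a series replaces a matrix with independent entries.

For an $m\times n$ matrix with independent Gaussian entries the benchmark is precise. When $m/n$ is small, Donoho and Tanner [4] showed that about $2s\log(n/s)$ rows let $\ell_1$-minimization recover a given $s$-sparse vector, and that about $2\mathrm e\,s\log(n/s)$ rows suffice for all such vectors. Explicit bounds on the restricted isometry constants are given in [5]. Experiments suggest that Gaussian phase transitions persist for structured matrices [6]. Universality theorems are available for independent entries [7], [8], and for regularized regression with structured matrices when $m$ is proportional to $n$ [9].

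For subsampled convolutions, advocated by Romberg [10], the published uniform guarantees give only orders of magnitude. For an arbitrary set of rows, the number sufficient for the RIP was reduced from $s^2\log n$ [11] to $(s\log n)^{3/2}$ [12], and then to $s\log^2s\log^2n$ by Krahmer, Mendelson and Rauhut [13]. For random rows, $s\log^2s\log n$ suffices [14]. The closest earlier work is by Mendelson, Rauhut and Ward [15]. They bypass the RIP and obtain uniform recovery from $Cs\log(\mathrm en/s)$ random rows when $s\lesssim\sqrt{n/\log n}$, with extra logarithms for larger $s$. Extra logarithms also occur for subsampled unitary matrices (see the comparison in [17]). Compositions of many random transforms reach the optimal order, with an unspecified constant [16].

We show that for $m\le n^{1-\varepsilon}$, one random convolution followed by random sampling attains the Gaussian benchmark, including its leading constants.

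### A. Overview of the Main Results

We establish three thresholds. In each case the probability of the property tends to one above the threshold and to zero below it.

| Property | Threshold for $m$ |
|---|---|
| RIP of order $s$ with parameter $\delta$ | $\dfrac{2s\log(n/s)}{\delta-\log(1+\delta)}$ |
| $\ell_1$-recovery of all $s$-sparse vectors | $2\mathrm e\,s\log(n/s)$ |
| $\ell_1$-recovery of a given $s$-sparse vector | $2s\log(n/s)$ |

The thresholds do not depend on the law of the coefficients. To our knowledge, the Gaussian constants in the first two lines have not been established before for an ensemble with a fast transform.

A direct union bound over the coefficients does not give these results, because a sparse vector with a concentrated spectrum depends on too few of them. We use the two sources of randomness separately. First, with high probability, the output of the full convolution has a nearly Gaussian histogram for every sparse input. Random sampling then produces Gaussian large deviations for the measurements of moderate size. Second, the few very large measurements can carry a constant fraction of the energy. We control them through the columns of the matrix. Together, these estimates give a log-determinant inequality (Theorem 3.1), from which a short deterministic argument extracts the constants $2$ and $2\mathrm e$.

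We rely on Bourgain's $\Lambda(p)$ theorem [18], [19] and the chaos bound of [13]. Several ideas are also borrowed:

- The entropy estimate combines Maurey's method, as used in [20], with an interpolation step from [18].
- The decomposition into level sets follows [21].
- Approximate normality of marginals is used to prove universality in [22].
- The combination of a second moment with concentration goes back to [23].
- Bounding the support of a penalized solution by sparse eigenvalues is familiar from the Lasso [30].

Section II describes the model. Section III gives the results on restricted eigenvalues, and Section IV applies them to compressed sensing. Section V concludes. Appendix A states the external results that we use, and Appendix B contains the proofs.

## II. Preliminaries on Circulant Infinitely Divisible Series

### A. The Measurement Matrix

Vectors in $\mathbb R^n$ are indexed by $\mathbb Z_n$. The Hartley matrix
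$$H_{tf}=n^{-1/2}\big(\cos(2\pi tf/n)+\sin(2\pi tf/n)\big)$$
is symmetric and orthogonal.

**Definition 2.1.** Let $\xi=(\xi_f)_{f\in\mathbb Z_n}$ have independent, identically distributed entries, and put $g=H\xi$. Independently, draw $\omega_1,\dots,\omega_m$ uniformly from $\mathbb Z_n$ without replacement. Define
$$A=A(\xi)=(g_{\omega_i-j})_{i\le m,\ j\in\mathbb Z_n},\qquad \Phi=A/\sqrt m .$$

Thus $(Ax)_i=(g*x)_{\omega_i}$. Also $A=\sum_f\xi_fA_f$, where $(A_f)_{ij}=H_{\omega_i-j,f}$. For standard Gaussian coefficients, $g$ is standard Gaussian, and $\Phi$ is the usual partial random circulant matrix.

**Standing assumptions.** The law of $\xi_f$ is fixed, with mean zero, variance one and finite moments of all orders. We let $n\to\infty$ with
$$\varepsilon\log n\le m\le n^{1-\varepsilon}$$
for a fixed $\varepsilon\in(0,1)$. We write $L=\log(n/m)$, so that $\varepsilon\log n\le L\le\log n$.

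An i.d. law has all moments exactly when its Lévy measure has all moments outside $[-1,1]$ [25, Theorem 25.3]. After standardization, this includes the Poisson and gamma laws and all nondegenerate laws covered by the tail bounds of [1]. Our proofs do not need infinite divisibility, so random signs are also allowed.

"With high probability" (w.h.p.) means with probability tending to one. The symbols $o_P$ and $O_P$ refer to convergence and boundedness in probability. We write $\mathbb E_\xi$ for expectation given the $\omega_i$, $\|\cdot\|$ for the Euclidean norm, and $Z$ for a standard Gaussian variable or vector. Constants may depend on parameters that are held fixed.

### B. Fourier Norms and a First Bound

Put $\hat x(f)=\sum_tx_t\mathrm e^{-2\pi\mathrm itf/n}$ and $|x|_r=(n^{-1}\sum_f|\hat x(f)|^r)^{1/r}$. Then $|x|_2=\|x\|$ and $|x|_\infty\le\|x\|_1$. Fix
$$p=\frac{2}{1-\varepsilon/2},\qquad q=\frac8\varepsilon,\qquad\text{so that}\qquad\frac1p+\frac2q=\frac12 .$$
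Identify $y\in\mathbb R^m$ with $\sum_iy_ie_{\omega_i}\in\mathbb R^n$, and set $\Lambda=\sup\{|y|_p:y\in\mathbb R^m,\ \|y\|=1\}\ge1$. Bourgain's theorem gives $\Lambda=O_P(1)$; see (A1) in Appendix A.

With $\check x_t=x_{-t}$, direct computation and Hölder's inequality give
$$\langle y,Ax\rangle=\langle\xi,H(y*\check x)\rangle,\qquad |(Hw)_f|\le\sqrt{2/n}\,|\hat w(f)|, \tag{1}$$
$$\|y*\check x\|\le\min\{\|x\|_1,\ \Lambda|x|_q\}\,\|y\|, \tag{2}$$
$$\|g*x\|^2=\sum_f\xi_f^2|\hat x(f)|^2 . \tag{3}$$

Let $\mathcal X_k$ be the set of $k$-sparse vectors of norm at most one. Let $N_r(\mathcal T,u)$ be the least number of sets of $|\cdot|_r$-diameter at most $u$ that cover $\mathcal T$, and put
$$J_r(\mathcal T)=\sup_{x\in\mathcal T}|x|_r+\int_0^\infty\sqrt{\log N_r(\mathcal T,u)}\,du .$$

**Lemma 2.1.** For $2\le r<\infty$ and $1\le k\le n$,
$$\log N_r(\mathcal X_k,u)\le\begin{cases}C_r\,k\,u^{-2r/(r-1)}\log n,&u\ge1,\\ Ck\log(n/u),&0<u\le1.\end{cases}$$
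Consequently $J_r(\mathcal X_k)\le C_r\sqrt{k\log n}$, and $\log N_\infty(\mathcal X_k,u)\le kn^{o(1)}u^{-2}$ uniformly for $u\ge1/n$.

**Lemma 2.2.** Let $\zeta$ have independent entries with a fixed centered law having all moments. For $1\le k\le m$,
$$\mathbb E_\zeta\sup_{x\in\mathcal X_k}\|A(\zeta)x\|\le C_\varepsilon\Lambda\Big((\mathbb E|\zeta_0|^q)^{1/q}+o(1)\Big)\big(\sqrt m+\sqrt{k\log n}\big).$$

Both lemmas are proved in Appendix B-A. The exponent $2r/(r-1)$ exceeds two, so the entropy integral costs no extra logarithm. Lemma 2.2 also lets us reduce to bounded coefficients.

## III. Restricted Eigenvalues of Circulant Infinitely Divisible Series

A *$d$-frame* is a matrix with $d$ orthonormal columns. It is supported in a set if all its other rows vanish. In this section $d\ge1$ and $M\ge1/\varepsilon$ are fixed, $\kappa=\lfloor Mm/L\rfloor$, and $S_0\subset\mathbb Z_n$ is a deterministic set with $|S_0|\le\kappa$. Let $\mathcal F(R)$ be the set of $d$-frames in $\mathbb R^n$ supported in $S_0\cup R$.

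### A. Moderate and Large Measurements

The bounded Lipschitz distance between two laws is the largest difference between their integrals of a 1-Lipschitz function bounded by one.

**Lemma 3.1.** Let the coefficients be bounded, and let $k=O(m/L)$. For $x_1,\dots,x_d\in\mathcal X_k$, consider the law of $((g*x_l)_t)_{l\le d}$, where $g$ is held fixed and $t$ is uniform on $\mathbb Z_n$. The supremum over $x_1,\dots,x_d$ of its bounded Lipschitz distance from $N(0,(\langle x_l,x_{l'}\rangle)_{l,l'})$ is $o_P(1)$.

Large measurements cannot simply be discarded, since a sparse vector aligned with a single row produces energy of order $m$ in that row. The next lemma bounds the proportion of supports on which this can happen. Let $A_I$ be the submatrix with rows in $I\subset\{1,\dots,m\}$.

**Lemma 3.2.** Let the coefficients be bounded. Fix $0<\theta<1/2$, and let $d\le r=o(m)$. Put $b_I(R)=\theta\max_{X\in\mathcal F(R)}\|A_IX\|_F^2$, with the value zero if $\mathcal F(R)$ is empty. Then
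$$\max_{|I|=r}\ \max_{0\le k\le\kappa}\ \log\Bigg[\binom nk^{-1}\sum_{|R|=k}\mathrm e^{b_I(R)}\Bigg]=o_P(m).$$

The proofs are in Appendices B-B and B-C. The two lemmas combine as follows.

**Proposition 3.1.** Let the coefficients be bounded. Fix $\eta>0$, $0<\theta<1/2$ and a symmetric $d\times d$ matrix $\Theta\prec\frac12\mathrm{Id}$, and let $r=o(m)$. W.h.p., for all $|R|\le\kappa$, $X\in\mathcal F(R)$ and $|I|\le r$, the rows $u_i$ of $AX$ satisfy
$$\sum_{i\notin I}\langle u_i,\Theta u_i\rangle+\theta\sum_{i\in I}\|u_i\|^2\le|R|L-\frac m2\log\det(\mathrm{Id}-2\Theta)+\eta m. \tag{4}$$

The proof is in Appendix B-D.

### B. A Log-Determinant Inequality and Its Sharpness

We return to the standing assumptions. Define
$$\Psi(\lambda)=\lambda-1-\log\lambda,\qquad\Psi(0)=+\infty .$$
For $\rho\ge0$, let $\lambda_-(\rho)\le1\le\lambda_+(\rho)$ be the solutions of $\Psi(\lambda)=\rho$.

**Theorem 3.1.** For every $\eta>0$, w.h.p., all $R$ with $|R|\le\kappa$ and all $X\in\mathcal F(R)$ satisfy
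$$\operatorname{tr}\Psi\big(X^T\Phi^T\Phi X\big)\le\frac{2|R|L}{m}+\eta. \tag{5}$$

The proof is in Appendix B-E. For independent Gaussian entries, (5) is what Wishart large deviations and a union bound give.

From now on, the sparsity $s$ satisfies
$$1\le s\le m,\qquad\frac{2s\log(n/s)}{m}\to\rho\in(0,\infty). \tag{6}$$
Then $m/s$ has order $\log n$. Hence $\log(n/s)=(1+o(1))L$ and $2sL/m\to\rho$.

**Theorem 3.2.** Under (6), with $x$ ranging over $s$-sparse unit vectors,
$$\max_x\|\Phi x\|^2\to\lambda_+(\rho),\qquad\min_x\|\Phi x\|^2\to\lambda_-(\rho)$$
in probability. The limits are unchanged if $x$ is restricted to vectors with $s$ entries equal to $s^{-1/2}$.

The proof is in Appendix B-F.

### C. The Image of the $\ell_1$-Ball

The converse recovery results need the $\ell_1$-quotient property [24] with its Gaussian constant.

**Theorem 3.3.** For every $\eta>0$, w.h.p., each $b\in\mathbb R^m$ can be written as $b=\Phi z$ with
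$$\|z\|_1\le(1+\eta)\sqrt{\frac m{2L}}\,\|b\| .$$

The proof is in Appendix B-G.

## IV. Applications in Compressed Sensing

### A. The Restricted Isometry Property

The restricted isometry constant $\delta_s$ is the maximum of $|\|\Phi x\|^2-1|$ over $s$-sparse unit vectors. Since $\Psi(1+\delta)<\Psi(1-\delta)$ for $0<\delta<1$, we have $\lambda_+-1>1-\lambda_-$. Theorem 3.2 therefore gives the following.

**Corollary 4.1.** Under (6), $\delta_s$ converges in probability to the positive solution $\delta$ of
$$\delta-\log(1+\delta)=\rho .$$

For example, the threshold for $\delta_s<1/2$ is approximately $21.2\,s\log(n/s)$ rows.

**Remark 4.1.** It matters that non-Gaussian i.d. coefficients are placed in the frequency domain. Suppose instead that $g$ itself has independent entries with a fixed non-Gaussian i.d. law. Then $\mathbb P\{|g_0|>t\}\ge\mathrm e^{-Ct\log t}$ for large $t$ [25, Theorem 26.1]. W.h.p., the first row has $s$ entries of modulus above $t=c\log n/\log\log n$. Under (6), this forces $\delta_s\ge st^2/m-1\to\infty$.

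### B. Phase Transitions of $\ell_1$-Minimization

We say that $x^\star$ is *recovered* if it is the unique minimizer of $\|x\|_1$ subject to $\Phi x=\Phi x^\star$.

**Proposition 4.1.** Assume (6) and fix $\eta>0$. W.h.p., for all $x\in\mathbb R^n$ and all $S$ with $|S|\le s$,
$$\|x_S\|\le\frac{1+\eta}{\sqrt{\lambda_-(\rho)}}\Big(\|\Phi x\|+\sqrt{\frac\rho s}\,\|x_{S^c}\|_1\Big). \tag{7}$$
For one deterministic set $S$ with $|S|\le s$, the same holds with $\lambda_-(\rho)$ replaced by $1$.

**Theorem 4.1.** Assume (6).

1. If $\rho<1/\mathrm e$, then w.h.p. every $s$-sparse vector is recovered. If $\rho>1/\mathrm e$, then w.h.p. some $s$-sparse vector is not recovered.
2. Let $x^\star$ be deterministic, with exactly $s$ nonzero entries. If $\rho<1$, then w.h.p. it is recovered. If $\rho>1$, then w.h.p. it is not.

The proofs are in Appendices B-H and B-I.

**Remark 4.2.** For $\rho<1/\mathrm e$ and small $\eta$, inequality (7) is the $\ell_2$-robust null space property. Uniform recovery is therefore stable under noise and approximate sparsity throughout the successful range [3, Section 4.3].

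## V. Conclusion

A randomly subsampled convolution with i.d. frequency coefficients attains the Gaussian constants for the RIP and for both forms of $\ell_1$-recovery, and these constants are sharp. To leading order, the fast transform costs no additional measurements.

The results are asymptotic, and we have not obtained rates of convergence. They use random sampling and the condition $m\le n^{1-\varepsilon}$. They make no claim about prescribed sampling sets or about $m$ proportional to $n$.

## Appendix A: External Results

We use the inequalities of Dudley, Hoeffding and McDiarmid and the usual symmetrization inequalities [26], [27], together with the following results.

**(A1) Random $\Lambda(p)$ sets [18], [19].** Let $p>2$, and let $\Omega'$ contain each element of $\mathbb Z_n$ independently with probability $n^{2/p-1}$. Then
$$\mathbb E\sup\{|y|_p:\operatorname{supp}y\subset\Omega',\ \|y\|\le1\}\le C_p .$$
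For our $p$, $|\Omega'|\ge m$ w.h.p. On this event, a uniform $m$-subset of $\Omega'$ is a uniform $m$-subset of $\mathbb Z_n$. Hence $\Lambda=O_P(1)$.

**(A2) Suprema of chaoses [13, Section 3].** Let $\xi$ have independent, centered, variance-one subgaussian entries. For a set $\mathcal V$ of matrices, put
$$D=\sup_{\mathcal V}\|V\|_F,\qquad J=\sup_{\mathcal V}\|V\|_{\rm op}+\int_0^\infty\sqrt{\log N(\mathcal V,\|\cdot\|_{\rm op},u)}\,du .$$
Then $\mathbb E\sup_{\mathcal V}\big|\|V\xi\|^2-\|V\|_F^2\big|\le CJ(J+D)$, where $C$ depends only on the subgaussian constant. In particular, $\mathbb E\sup_{\mathcal V}\|V\xi\|\le C(J+D)$.

**(A3) Talagrand's convex concentration inequality [27].** Let $\xi$ have independent entries in $[-B,B]$, and let $F$ be convex and $\ell$-Lipschitz on $[-B,B]^n$. Then
$$\mathbb P\{|F-\mathbb EF|>t\}\le C\mathrm e^{-ct^2/(B\ell)^2}.$$

**(A4) Moderate deviations.** Let the coefficients be bounded, and let $\|c\|=1$ and $\|c\|_\infty\le2n^{-\varepsilon/2}$. Bernstein's inequality gives $\mathbb P\{\langle c,\xi\rangle>t\}\le\mathrm e^{-(1-o(1))t^2/2}$ for $0\le t\le\log n$. Kolmogorov's converse inequality [26, Lemma 8.1] gives the lower bound $\mathrm e^{-(1+o(1))t^2/2}$ if also $t\to\infty$. Both are uniform in $c$. By (1), they apply to each entry of $A^Ty$ for a unit vector $y$, because $|y|_\infty\le\sqrt m$.

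**(A5) Sampling without replacement [28, Theorem 4].** The moment generating function of a sum sampled without replacement is at most that of the corresponding sum sampled with replacement. Equivalently, for positive $a_j$,
$$\binom nk^{-1}\sum_{|R|=k}\ \prod_{j\in R}a_j\le\Big(\frac1n\sum_ja_j\Big)^k .$$

**(A6) Decay of Gaussian entropy [29, Chapter 5].** Let $\psi>0$ with $\mathbb E\psi(Z)=1$, and put $\psi_\alpha(u)=\mathbb E\psi(u+\sqrt{1-\alpha}\,Z)$ for $0\le\alpha\le1$. Then
$$\mathbb E(\psi_\alpha\log\psi_\alpha)(\sqrt\alpha Z)\le\alpha\,\mathbb E(\psi\log\psi)(Z).$$

## Appendix B: Proofs of the Main Results

### A. Proofs of Lemmas 2.1 and 2.2

*Proof of Lemma 2.1.* Put $r'=2(r-1)$. Each $x\in\mathcal X_k$ is the mean of a random vector with values in $\{0,\pm\sqrt k\,e_j\}$. By Hoeffding's inequality at each frequency, the average of $N$ independent copies is at expected $|\cdot|_{r'}$-distance at most $C\sqrt{r'k/N}$ from $x$. There are at most $(2n+1)^N$ such averages. Hence $\exp(C_rkv^{-2}\log n)$ balls of radius $v$ cover $\mathcal X_k$. (For $v\ge\sqrt k$, one ball suffices.)

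The intersection of such a ball with $\mathcal X_k$ has $|\cdot|_2$-diameter at most $2$. Since $|x|_r\le|x|_2^{1/r}|x|_{r'}^{1-1/r}$, its $|\cdot|_r$-diameter is at most $2v^{1-1/r}$. This proves the first bound.

On each support, $|x|_r\le\sqrt k\|x\|$. A volume argument gives $N_r(\mathcal X_k,u)\le n^k(1+4\sqrt k/u)^k$, which proves the second bound. Integration gives the estimate for $J_r$. The last assertion follows from $|x|_\infty\le n^{1/r}|x|_r$ with $r$ arbitrarily large. ∎

*Proof of Lemma 2.2.* Write $A(\zeta)x=V_x\zeta$. By symmetrization and comparison of random signs with Gaussian variables, the expectation is at most
$$\sqrt{2\pi}\ \mathbb E\sup_x\|V_x\operatorname{diag}(\zeta)Z\| .$$
By (1) and Hölder's inequality,
$$\|V_x\operatorname{diag}(\zeta)\|_{\rm op}\le\sqrt2\,\Lambda|x|_q\Big(\frac1n\sum_f|\zeta_f|^q\Big)^{1/q},\qquad\|V_x\operatorname{diag}(\zeta)\|_F^2\le\frac{2m}n\sum_f\zeta_f^2|\hat x(f)|^2 .$$
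Apply (A2) conditionally on $\zeta$, and use Lemma 2.1. It remains to show that
$$\mathbb E\sup_{x\in\mathcal X_k}\frac1n\sum_f\zeta_f^2|\hat x(f)|^2\le\mathbb E\zeta_0^2+o(1).$$
After centering and symmetrization, this process has conditionally subgaussian increments for the metric $2n^{-1/2}\|\zeta\|_\infty^2|x-x'|_\infty$. We have $\mathbb E\|\zeta\|_\infty^2=n^{o(1)}$, and $J_\infty(\mathcal X_k)\le n^{1/r}J_r(\mathcal X_k)$ for every $r$. Dudley's inequality bounds the expected supremum by $n^{o(1)}\sqrt{k/n}=o(1)$. ∎

*Truncation.* Let $\xi'_f$ be $\xi_f\mathbf 1_{|\xi_f|\le B}$, centered and scaled to variance one. Then $\mathbb E|\xi_f-\xi_f'|^q\to0$ as $B\to\infty$. By Lemma 2.2 and $\Lambda=O_P(1)$, for every $\tau>0$ there is a fixed $B$ such that, for any sequence $k\le m$,
$$\limsup_n\ \mathbb P\Big\{\sup_{x\in\mathcal X_k}\|(A(\xi)-A(\xi'))x\|>\tau\big(\sqrt m+\sqrt{k\log n}\big)\Big\}\le\tau. \tag{8}$$

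### B. Proof of Lemma 3.1

The covariance matrices in the statement lie in a compact set. By Lévy's continuity theorem, it suffices to prove, for each fixed $a\ge1$ and for $k\le m$, that
$$\sup_{x\in a\mathcal X_k}\Big|\frac1n\sum_t\mathrm e^{\mathrm i(g*x)_t}-\mathrm e^{-\|x\|^2/2}\Big|=o_P(1). \tag{9}$$
Indeed, (9) at sparsity $dk$ covers all bounded linear combinations of $x_1,\dots,x_d$.

*Step 1: level sets.* Put $\beta=\varepsilon/10$ and $v_j=n^{(j-1)\beta}$ for $j\ge0$. Let $j_*$ be the last index with $v_{j_*}\le a\sqrt k$; it is bounded. For $j\le j_*$, Lemma 2.1 provides a net $\mathcal M_j\subset a\mathcal X_k$ of precision $v_jn^{-\beta}$ in $|\cdot|_\infty$, with
$$\log|\mathcal M_j|\le kn^{3\beta}v_j^{-2}.$$
Given $x$, choose approximants $x^j\in\mathcal M_j$. Working downward from $j_*$, define
$$\Gamma_j=\{f:|\widehat{x^j}(f)|>v_j\}\setminus\bigcup_{l>j}\Gamma_l,\qquad\hat z_j=\widehat{x^j}\,\mathbf 1_{\Gamma_j}.$$
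The sets $\Gamma_j$ are disjoint and symmetric, so the $z_j$ are real and orthogonal. For $j<j_*$ and $f\in\Gamma_j$, we have $|\widehat{x^{j+1}}(f)|\le v_{j+1}$. Hence, for all $j\le j_*$,
$$|z_j|_\infty\le\min\{3v_{j+1},\,a\sqrt k\}.$$
On $\Gamma_j$ we have $|\hat x-\hat z_j|\le2n^{-\beta}|\hat x|$. Outside all the $\Gamma_j$ we have $|\hat x|\le2n^{-\beta}$. Thus $\|x-\sum_jz_j\|=O(n^{-\beta})$.

The collection $(\Gamma_l,z_l)_{l\ge j}$ is determined by $(x^l)_{l\ge j}$. It therefore takes at most $\exp(Cn^{1-7\beta}v_j^{-2})$ values.

*Step 2: one level at a time.* Fix one such collection, and put
$$G_j=\frac1n\sum_t\exp\Big(\mathrm i\sum_{l\ge j}(g*z_l)_t\Big),\qquad G_{j_*+1}=1 .$$
By (1), $g*z_l$ depends only on the coefficients indexed by $\Gamma_l$. Condition on the coefficients outside $\Gamma_j$. Each $(g*z_j)_t$ is a linear form in the remaining ones, with variance $\|z_j\|^2=O(1)$ and weights at most $a\sqrt{2k/n}=o(1)$. Expanding its characteristic function shows that the conditional mean of $G_j$ is
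$$\mathrm e^{-\|z_j\|^2/2}G_{j+1}+o(1),$$
uniformly over the collections.

Put $U=n^{-1}\|g*z_j\|^2$. By (3), the functions $\operatorname{Re}G_j$, $\operatorname{Im}G_j$ and $U$ are $Cv_{j+1}/\sqrt n$-Lipschitz on the cube containing $\xi$. The function $u\mapsto\operatorname{Re}(c\,\mathrm e^{\mathrm iu})+u^2$ is convex for $|c|=1$. Hence $U$, $\operatorname{Re}G_j+U$ and $\operatorname{Im}G_j+U$ are convex in the remaining coefficients.

By (A3), $G_j$ is within $n^{-\beta}$ of its conditional mean, except with probability $C\exp(-cn^{1-4\beta}v_j^{-2})$. This exponent dominates the logarithm of the number of collections. It also tends to infinity, because $v_j^2\le a^2k$.

A union bound now gives $G_j=\mathrm e^{-\|z_j\|^2/2}G_{j+1}+o_P(1)$, uniformly in $x$ and $j$. Iterating over the boundedly many levels yields $G_0=\mathrm e^{-\|x\|^2/2}+o_P(1)$. By (3), replacing $\sum_jz_j$ with $x$ changes $G_0$ by $O(n^{-\beta})$. This proves (9). ∎

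### C. Proof of Lemma 3.2

The following approximation will be used again for Theorem 3.3.

**Lemma B.1.** Let the coefficients be bounded, $1\le k\le m$, $w=\sqrt{k\log n}$ and $K=K_n\to\infty$. There are a deterministic set $\mathcal N\subset\mathcal X_k$ with $\log|\mathcal N|=o(w^2)$ and a map $\pi:\mathcal X_k\to\mathcal N$ such that, uniformly over unit vectors $y$:

- (a) $\mathbb E_\xi\max_{x\in\mathcal N}\big|\|Ax\|^2-m\|x\|^2\big|\le\Lambda^2(w+\sqrt m)\,o(w)$.
- (b) $\mathbb E_\xi\max_{x\in\mathcal N}|\langle y,Ax\rangle|\le\Lambda\,o(w)$.
- (c) For each $x\in\mathcal X_k$, the map $\xi\mapsto\langle y,A(x-\pi x)\rangle$ is $K\Lambda$-Lipschitz.

*Proof.* Take one point of $\mathcal X_k$ from each set in a minimal cover of $|\cdot|_q$-diameter $K$. Then $|x-\pi x|_q\le K$, and (2) gives (c). Lemma 2.1 bounds $|\mathcal N|$ and gives
$$J_q(\mathcal N)\le\sqrt k+K\sqrt{\log|\mathcal N|}+Cw\int_K^\infty u^{-q/(q-1)}du\le\sqrt k+CwK^{-1/(q-1)}=o(w).$$
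We have $\|V_x\|_{\rm op}\le\Lambda|x|_q$ and $\|V_x\|_F^2=m\|x\|^2$. Thus (a) follows from (A2), and (b) follows from Dudley's inequality. ∎

We now prove Lemma 3.2. Let $\mathcal Y$ be a net, of Frobenius precision $r/m$, in the set of $d$-frames in $\mathbb R^m$ with at most $r$ nonzero rows. It can be chosen with $\log|\mathcal Y|=O(r\log(\mathrm em/r))=o(m)$. Apply Lemma B.1 at sparsity $2\kappa$, with $K=(m/\log|\mathcal Y|)^{1/4}$. Here $w=O(\sqrt m)$.

*Step 1: points of $\mathcal N$ put little energy on $r$ rows.* Fix $T>0$. Condition on $\xi$, and use Lemma 3.1, Hoeffding's inequality with (A5), and $\log|\mathcal N|=o(m)$. Uniformly over $x\in\mathcal N$,
$$\sum_i\min\{(Ax)_i^2,T^2\}=m\,\mathbb E\min\{\|x\|^2Z^2,T^2\}+o_P(m).$$
Part (a) gives $\|Ax\|^2=m\|x\|^2+o_P(m)$. Subtracting, we find for $|I|=r$ that
$$\|A_Ix\|^2\le rT^2+m\,\mathbb E(Z^2-T^2)_++o_P(m).$$
Since $T$ is arbitrary,
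$$\max_{x\in\mathcal N}\max_{|I|=r}\|A_Ix\|=o_P(\sqrt m). \tag{10}$$

*Step 2: a fixed frame.* Choose $\theta<\theta'<\theta''<1/2$. Let $\mathcal C$ be the compact convex set of $n\times d$ matrices $c$ whose rows $c_j$ satisfy
$$\sum_j\mathrm e^{\theta'\|c_j\|^2}\le nL,\qquad\sum_{j\in S_0}\|c_j\|^2\le m/\sqrt L .$$
Fix the $\omega_i$ and $Y\in\mathcal Y$, and let $h_j$ be the rows of $A^TY$. By (A4) and a finite net of directions in $\mathbb R^d$,
$$\mathbb P\{\|h_j\|>t\}\le C\mathrm e^{-\theta''t^2}\qquad(t\le\log n).$$
So $\max_j\|h_j\|\le\log n$ w.h.p., and $\mathbb E\big[\mathrm e^{\theta'\|h_j\|^2}\mathbf 1_{\|h_j\|\le\log n}\big]\le C$. Also $\mathbb E\sum_{j\in S_0}\|h_j\|^2\le d\kappa$. By Markov's inequality, $A^TY\in\mathcal C$ with probability $1-o(1)$, uniformly in $Y$ and the $\omega_i$.

Denote columns by superscripts, and define
$$F_Y(\xi)=\min_{c\in\mathcal C}\ \max_{l\le d}\ \sup_{x\in\mathcal X_{2\kappa}}\big|\langle Y^l,Ax\rangle-\langle c^l,x\rangle\big| .$$
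This is a partial minimum of a jointly convex function, so it is convex. By (2), it is $\sqrt{2\kappa}$-Lipschitz. It vanishes with probability at least $1/2$. Hence (A3) gives $\mathbb E_\xi F_Y=O(\sqrt\kappa)=o(\sqrt m)$.

*Step 3: all frames in the net.* Define $F_Y'$ in the same way, with $Ax$ replaced by $A(x-\pi x)$ and the term $\langle c^l,x\rangle$ unchanged. By (b), $\mathbb E_\xi F'_Y\le\Lambda\,o(\sqrt m)$. By (c), the convex function $F'_Y$ is $K\Lambda$-Lipschitz.

Since $K\sqrt{\log|\mathcal Y|}=o(\sqrt m)$, (A3) and a union bound give $\max_YF'_Y=o_P(\sqrt m)$. The difference $|F_Y-F_Y'|$ is at most the left side of (10). Hence $\max_YF_Y=o_P(\sqrt m)$. Let $c(Y)\in\mathcal C$ attain the minimum in $F_Y$.

*Step 4: averaging over supports.* Let $|I|=r$ and $X\in\mathcal F(R)$. Choose a $d$-frame $Y$ supported in $I$ whose span contains the range of $A_IX$. Then
$$\|A_IX\|_F=\|Y^TAX\|_F\le\|(A^TY)_{S_0\cup R}\|_F .$$
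By Lemma 2.2, replacing $Y$ with a nearby point of $\mathcal Y$ costs $o_P(\sqrt m)$. Step 3 and the definition of $\mathcal C$ therefore give, uniformly in $I$ and $R$,
$$b_I(R)\le\theta'\max_{Y\in\mathcal Y}\sum_{j\in R}\|c_j(Y)\|^2+o_P(m).$$
By (A5), the average of $\mathrm e^{b_I(R)}$ over $|R|=k$ is at most $\mathrm e^{o_P(m)}|\mathcal Y|L^\kappa$. Since $\kappa\log L=o(m)$, the lemma follows. ∎

### D. Proof of Proposition 3.1

Increasing $\theta$ strengthens (4), so assume $\Theta\preceq\theta\,\mathrm{Id}$. The left side of (4) is then increasing in $I$.

For each $R$, take a $1/L$-net $\mathcal P_R\subset\mathcal F(R)$ of size at most $(CL)^{2\kappa d}=\mathrm e^{o(m)}$. By Lemma 2.2, passing to this net changes the left side of (4) by $o_P(m)$, uniformly.

Let $\chi$ equal one on $[0,1]$, vanish on $[2,\infty)$, and be linear in between. Put $\varphi_T(u)=\chi(\|u\|/T)\langle u,\Theta u\rangle$. For fixed $T$, the function $\mathrm e^{\varphi_T}$ is bounded and Lipschitz. By dominated convergence,
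$$\mathbb E\mathrm e^{\varphi_T(Z)}\to\Delta:=\det(\mathrm{Id}-2\Theta)^{-1/2}\qquad(T\to\infty).$$
By Lemma 3.1, we can let $T=T_n\to\infty$ so slowly that, on an event of probability $1-o(1)$ determined by $\xi$,
$$\frac1n\sum_t\exp\varphi_T\big((g*X)_t\big)=\Delta+o(1) \tag{11}$$
for all the frames considered. Here $g$ is convolved with each column of $X$.

By Lemma 2.2, w.h.p. every $AX$ has at most $m/T$ rows of norm above $T$. We may therefore enlarge $I$ so that it contains these rows and has size exactly $r'=r+\lceil m/T\rceil+d=o(m)$. The left side of (4) is then at most
$$E(I,R,X):=\sum_{i\notin I}\varphi_T(u_i)+b_I(R).$$

Let $\mathcal G_I$ be the event that the averages in Lemma 3.2, for this $I$ and all $k\le\kappa$, are at most $\mathrm e^{\eta_nm}$. We can choose $\eta_n\to0$ so that w.h.p. all $\mathcal G_I$ with $|I|=r'$ occur. Both $\mathcal G_I$ and $b_I$ are determined by $\xi$ and $(\omega_i)_{i\in I}$.

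Given these variables, the other $\omega_i$ are sampled without replacement from $n-r'$ points. On the event (11), (A5) shows that the conditional mean of $\exp\sum_{i\notin I}\varphi_T(u_i)$ is at most $\Delta^m\mathrm e^{o(m)}$. Consequently, on the same event,
$$\mathbb E\Bigg[\sum_{|I|=r'}\mathbf 1_{\mathcal G_I}\sum_{k\le\kappa}\binom nk^{-1}\sum_{|R|=k}\ \sum_{X\in\mathcal P_R}\mathrm e^{E(I,R,X)}\ \Bigg|\ \xi\Bigg]\le\Delta^m\mathrm e^{o(m)} .$$
By Markov's inequality, w.h.p. every term satisfies
$$E(I,R,X)\le\log\binom n{|R|}+m\log\Delta+o(m).$$
Finally, $\log\binom nk\le kL+k\log(\mathrm em/k)=kL+o(m)$ uniformly for $k\le\kappa$. This proves (4). ∎

### E. Proof of Theorem 3.1

First let the coefficients be bounded, and write $\Sigma=X^T\Phi^T\Phi X$. For each fixed $\Theta\prec\frac12\mathrm{Id}$, Proposition 3.1 with $I=\emptyset$ gives, uniformly in $R$ and $X$,
$$2\operatorname{tr}(\Theta\Sigma)+\log\det(\mathrm{Id}-2\Theta)\le2|R|L/m+o_P(1). \tag{12}$$
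Use (12) with $d=1$, once for $\Theta=1/4$ and once for a sufficiently negative constant $\Theta$. W.h.p., $\|\Phi x\|^2$ then lies in a fixed compact subinterval of $(0,\infty)$ for all unit vectors $x$ supported in some $S_0\cup R$. Hence all the matrices $\Sigma$ lie in a fixed compact set of positive definite matrices.

At $\Theta=(\mathrm{Id}-\Sigma^{-1})/2$, the left side of (12) equals $\operatorname{tr}\Psi(\Sigma)$. By compactness, finitely many values of $\Theta$ achieve this to within $\eta/2$ for every such $\Sigma$. This proves (5).

For general coefficients, use (8) with $k=2\kappa$ and let $\tau\to0$. This is valid because $\operatorname{tr}\Psi$ is uniformly continuous on a neighborhood of each of its sublevel sets. ∎

### F. Proof of Theorem 3.2

Theorem 3.1 with $d=1$ and $S_0=\emptyset$ confines $\|\Phi x\|^2$ to $[\lambda_--o_P(1),\lambda_++o_P(1)]$. It remains to reach both endpoints. By (8), we may assume that the coefficients are bounded.

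Choose $s$ disjoint blocks in $\mathbb Z_n$, each of size $N=\lfloor n/s\rfloor$. Let $\mathcal S$ consist of the vectors with one entry $s^{-1/2}$ in each block and zeros elsewhere.

Fix $\lambda\in(\lambda_-,\lambda_+)$ with $\lambda\ne1$. Put $\vartheta=(1-1/\lambda)/2$ and
$$\varphi(u)=\vartheta\min\{u^2,T^2\},\qquad\psi=\frac{\mathrm e^\varphi}{\mathbb E\mathrm e^{\varphi(Z)}},\qquad a=\mathbb E(\psi\varphi)(Z),\qquad D=\mathbb E(\psi\log\psi)(Z).$$
As $T\to\infty$, we have $a\to\vartheta\lambda$ and $D\to\Psi(\lambda)/2<\rho/2$. Fix any $T$ large enough that $D<\rho/2$. We claim that
$$F:=\max_{x\in\mathcal S}\sum_i\varphi((Ax)_i)\ge am-o_P(m). \tag{13}$$

*Step 1: a truncated second moment.* Samples with and without replacement can be coupled to differ in at most $m^2/n=o(m)$ positions on average. Since $\varphi$ is bounded, we may prove (13) for independent $\omega_i$. We also condition on a vector $\xi$ for which the distance in Lemma 3.1, with $d=3$, is $o(1)$.

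For $P\subset\{1,\dots,s\}$, let $x_P$ be the restriction of $x$ to the blocks in $P$, and put $\alpha=|P|/s$. Define
$$W(x)=\prod_i\psi((Ax)_i),\qquad W_P(x)=\prod_i\psi_\alpha((Ax_P)_i).$$
The functions $\psi_\alpha$ from (A6) are uniformly Lipschitz and bounded away from zero and infinity. Thus every one-row expectation below differs from its Gaussian value by $o(1)$, uniformly.

Fix $\tau>0$. Let $\mathcal E_x$ be the event that
$$\sum_i\varphi((Ax)_i)\ge(a-\tau)m\qquad\text{and}\qquad\log W_P(x)\le(\alpha D+\tau)m\ \text{ for all }P.$$
Under the probability measure with density proportional to $W(x)$, the rows remain independent. The mean of $\varphi((Ax)_i)$ is $a+o(1)$. By (A6), the mean of $\log\psi_\alpha((Ax_P)_i)$ is at most $\alpha D+o(1)$. Hoeffding's inequality shows that $\mathcal E_x$ fails under this measure with probability at most $(2^s+1)\mathrm e^{-c\tau^2m}$. This tends to zero, because $s=o(m)$. Therefore
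$$Y=|\mathcal S|^{-1}\sum_{x\in\mathcal S}W(x)\mathbf 1_{\mathcal E_x}\qquad\text{satisfies}\qquad\mathbb EY\ge\mathrm e^{-o(m)} .$$

Suppose that $x$ and $x'$ agree exactly on the blocks in $P$. Then
$$\mathbb E\big[W(x)\mathbf 1_{\mathcal E_x}W(x')\big]\le\mathrm e^{(\alpha D+\tau)m}\,\mathbb E\frac{W(x)W(x')}{W_P(x)}=\mathrm e^{(\alpha D+\tau+o(1))m}.$$
For the equality, note that $x_P$, $x-x_P$ and $x'-x_P$ are orthogonal. The Gaussian value for one row is therefore
$$\mathbb E\frac{\psi(U+V)\psi(U+V')}{\psi_\alpha(U)}=\mathbb E\psi_\alpha(U)=1,$$
where $U,V,V'$ are independent centered Gaussians with variances $\alpha,1-\alpha,1-\alpha$.

Two independent uniform points of $\mathcal S$ agree on each block independently with probability $1/N$. Also $\mathrm e^{Dm/s}\le N$ for large $n$, because $D<\rho/2$. Hence
$$\mathbb EY^2\le\mathrm e^{(\tau+o(1))m}\big(1+\mathrm e^{Dm/s}/N\big)^s\le\mathrm e^{(\tau+o(1))m}.$$
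By the Cauchy–Schwarz inequality, $F\ge(a-\tau)m$ with probability at least $\mathrm e^{-(\tau+o(1))m}$.

Changing one row changes $F$ by a bounded amount. McDiarmid's inequality therefore gives $\mathbb EF\ge(a-\tau-C\sqrt\tau-o(1))m$ and $F-\mathbb EF=o_P(m)$. Letting $\tau\to0$ proves (13).

*Step 2: the upper endpoint.* For $\lambda>1$, we have $\vartheta>0$ and $\varphi(u)\le\vartheta u^2$. Thus (13) gives $\max_{\mathcal S}\|\Phi x\|^2\ge a/\vartheta-o_P(1)$. Let $T\to\infty$ and then $\lambda\uparrow\lambda_+$.

*Step 3: the lower endpoint.* Use (13) with $\lambda\downarrow\lambda_-$ and a diagonal argument. There are $T_n\to\infty$ and $\eta_n\to0$ such that w.h.p. some $x\in\mathcal S$, with $u=Ax$, satisfies
$$\sum_i\min\{u_i^2,T_n^2\}\le(\lambda_-+\eta_n)m .$$
The set $I=\{i:|u_i|>T_n\}$ has size at most $2m/T_n^2=o(m)$. Apply Proposition 3.1 with $d=1$, $\theta=1/4$ and $\Theta=(1-1/\lambda_-)/2<0$:
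$$\Theta\sum_{i\notin I}u_i^2+\frac14\sum_{i\in I}u_i^2\le\frac m2(\rho+\log\lambda_-)+o_P(m)=\Theta\lambda_-m+o_P(m).$$
The first term on the left is at least $\Theta\lambda_-m-o(m)$. Hence $\sum_{i\in I}u_i^2=o_P(m)$, and $\|\Phi x\|^2\le\lambda_-+o_P(1)$. ∎

### G. Proof of Theorem 3.3

For a unit vector $y\in\mathbb R^m$, put $F_y=\sup_{x\in\mathcal X_m}\langle y,Ax\rangle$. This is the Euclidean norm of the $m$ largest entries of $A^Ty$ in modulus, so $F_y\le\sqrt m\|A^Ty\|_\infty$. We prove that
$$\inf_{\|y\|=1}F_y\ge(1-o_P(1))\sqrt{2mL}. \tag{14}$$
The theorem then follows by comparing support functions, since $\|A^Ty\|_\infty$ is the support function of the image of the $\ell_1$-ball.

Put $w=\sqrt{m\log n}$, which has the same order as $\sqrt{mL}$. By (8) with $k=m$, we may assume that the coefficients are bounded.

Fix $y$ and the $\omega_i$, and let $t=(1-\tau)\sqrt{2L}$ with $0<\tau<1$. By (A4), each entry of $A^Ty$ exceeds $t$ with probability at least $2m/n$ for large $n$. The number of such entries has mean at least $2m$ and never exceeds $n$. It is therefore at least $m$ with probability at least $1/n$, and then $F_y\ge t\sqrt m$.

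On $\mathcal X_m$ we have $|x|_q\le m^{1/2-1/q}$. By (2), the convex function $F_y$ is $\Lambda m^{1/2-1/q}$-Lipschitz. Hence (A3) gives
$$\mathbb E_\xi F_y\ge t\sqrt m-C\Lambda m^{-1/q}w .$$

Apply Lemma B.1 with $k=m$ and $K=(\log n)^{1/4}$, and put $F'_y=\sup_{x\in\mathcal X_m}\langle y,A(x-\pi x)\rangle$. By (b), $\mathbb E_\xi F_y'\ge t\sqrt m-\Lambda\,o(w)$.

Take a $(1/\log n)$-net of the unit sphere of size at most $(3\log n)^m$. By (c) and (A3), every $F_y'$ on this net is within $O_P(K\sqrt{m\log\log n})=o_P(w)$ of its mean, uniformly. By (a),
$$|F_y-F_y'|\le\max_{x\in\mathcal N}\|Ax\|=o_P(w).$$
By Lemma 2.2, passing from the net to the sphere costs $o_P(w)$. Since $\tau$ is arbitrary, (14) follows. ∎

### H. Proof of Proposition 4.1

For the uniform statement, take $S_0=\emptyset$ and $\rho_0=\rho$. For a deterministic $S$, take $S_0=S$ and $\rho_0=0$. Fix $\tau>0$ and put $\mu=(1+\tau)\sqrt{2L/m}$.

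Choose $b_0\ge1$ so that $\Psi((1+\tau)^2b)>b+1$ for all $b\ge b_0$. Let $k_0=\lceil b_0m/(2L)\rceil$, and fix $M$ with $s+k_0\le\kappa$. By Theorem 3.1, w.h.p. (5) holds for $d=1,2,3$ with an error $o(1)$. The rest of the argument is deterministic.

Let $v$ be a unit vector supported in $S$. Let $z$ attain
$$t=\min_{\operatorname{supp}z\subset S^c}\big(\|\Phi(v-z)\|+\mu\|z\|_1\big).$$
Put $r=\|\Phi(v-z)\|$, $R=\operatorname{supp}z$ and $k=|R|$. The optimality conditions give a vector $y$ with
$$\|y\|\le1,\qquad\langle y,\Phi(v-z)\rangle=r,\qquad(\Phi^Ty)_j=\mu\operatorname{sign}z_j\quad(j\in R).$$
In particular, $\langle y,\Phi v\rangle=t\ge r$.

*The minimizer is sparse.* Suppose that $k\ge k_0$. Restrict $\operatorname{sign}z$ to $k_0$ coordinates of $R$, and normalize it to a unit vector $x$. With $b=2k_0L/m\ge b_0$,
$$\|\Phi x\|^2\ge\langle y,\Phi x\rangle^2=(1+\tau)^2b .$$
Then $\Psi(\|\Phi x\|^2)>b+1$, which contradicts (5). So $k<k_0$.

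*A frame of dimension at most three.* Let $X_1$ be an orthonormal basis of $\operatorname{span}\{z,\operatorname{sign}z\}$, taken to be empty if $z=0$. Put $X=[v,X_1]$ and $\Sigma=X^T\Phi^T\Phi X$. By (5),
$$\operatorname{tr}\Psi(\Sigma)\le\rho_0+2kL/m+o(1). \tag{15}$$
Thus $\Sigma$ is nonsingular. It follows that $r>0$ and $y=\Phi(v-z)/r$.

Put $\Sigma'=X_1^T\Phi^T(\mathrm{Id}-yy^T)\Phi X_1$. Since $\operatorname{sign}z$ lies in the span of $X_1$, we have $\|X_1^T\Phi^Ty\|^2=\mu^2k$. Hence
$$\operatorname{tr}\Sigma\ge t^2+\mu^2k+\operatorname{tr}\Sigma' .$$
Since $z$ also lies in the span of $X_1$, replacing the column $v$ with $v-z$ leaves the Gram determinant unchanged. The image of this new column is $ry$, so
$$\det\Sigma=r^2\det\Sigma' .$$
Using $r\le t$ and $\Psi\ge0$, we obtain
$$\operatorname{tr}\Psi(\Sigma)\ge t^2-1-\log r^2+\mu^2k+\operatorname{tr}\Psi(\Sigma')\ge\Psi(t^2)+2kL/m .$$
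Comparison with (15) cancels the term in $k$. It leaves $\Psi(t^2)\le\rho_0+o(1)$, so $t^2\ge\lambda_-(\rho_0)-o(1)$, uniformly in $v$ and $S$.

By homogeneity, every $x\in\mathbb R^n$ satisfies
$$\big(\sqrt{\lambda_-(\rho_0)}-o(1)\big)\|x_S\|\le\|\Phi x\|+\mu\|x_{S^c}\|_1 .$$
Finally, $\mu=(1+\tau+o(1))\sqrt{\rho/s}$ and $\lambda_-(0)=1$. Taking $\tau<\eta$ proves both statements. ∎

### I. Proof of Theorem 4.1

The function $\Psi$ decreases on $(0,1]$, and $\Psi(\rho)-\rho=-1-\log\rho$. Hence $\lambda_-(\rho)>\rho$ for $\rho<1/\mathrm e$, and $\lambda_-(\rho)<\rho$ for $\rho>1/\mathrm e$.

*Success.* Assume $\rho<1/\mathrm e$ in part 1, or $\rho<1$ in part 2. Proposition 4.1 with small $\eta$ shows that w.h.p. every nonzero $x\in\ker\Phi$ satisfies
$$\|x_S\|_1\le\sqrt s\,\|x_S\|<\|x_{S^c}\|_1 .$$
This holds for all $|S|\le s$ in part 1, and for $S=\operatorname{supp}x^\star$ in part 2. If $x^\star$ is supported in $S$, then
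$$\|x^\star+x\|_1\ge\|x^\star\|_1-\|x_S\|_1+\|x_{S^c}\|_1>\|x^\star\|_1 .$$

*Failure in part 1.* By Theorem 3.2, there is an $s$-sparse vector $x$ with $\|x\|_1=\sqrt s$ and $\|\Phi x\|^2=\lambda_-(\rho)+o_P(1)$. Theorem 3.3 gives $z$ with $\Phi z=\Phi x$ and
$$\|z\|_1\le\Big(\sqrt{\lambda_-(\rho)/\rho}+o_P(1)\Big)\sqrt s .$$
For $\rho>1/\mathrm e$, this is w.h.p. smaller than $\|x\|_1$.

*Failure in part 2.* Let $v=\operatorname{sign}x^\star$. Theorem 3.1 with $S_0=\operatorname{supp}x^\star$ and $R=\emptyset$ gives $\|\Phi v\|^2=(1+o_P(1))s$. Theorem 3.3 then gives $z$ with $\Phi z=\Phi v$ and $\|z\|_1\le(\rho^{-1/2}+o_P(1))s$. For $\rho>1$, this is w.h.p. smaller than $s$. For small $h>0$, the feasible vector $x^\star+h(z-v)$ has $\ell_1$-norm at most
$$\|x^\star\|_1-hs+h\|z\|_1<\|x^\star\|_1 .$$
Thus $x^\star$ is not recovered. ∎
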